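# Wavelet Mapping Correlation under Gaussian Noise: Sharp Loss of Dependence and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multi-level Wavelet Mapping Correlation (MWMC) keeps only the largest correlation between one wavelet of $x$ and one wavelet of $y$. We ask how much of Rényi's maximal correlation it can miss when $x$ and $y$ are arbitrary bounded signals observed in Gaussian noise. At maximal correlation $\epsilon$, the worst-case loss is a factor of exact order $d\asymp\log(1/\epsilon)/\log\log(1/\epsilon)$, and we determine how $d$ decreases with the signal-to-noise ratio. No bounded, compactly supported mother wavelet has a smaller order of loss than the linear B-spline. Smooth orthogonal wavelets lose strictly more, and HSIC with bounded kernels loses a factor exponential in $d$. As consequences, the MWMC permutation test is within polylogarithmic factors of a test that knows the alternative, and the minimax sample size for testing independence in this model is of order $d/\epsilon^2$.

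## Introduction

A useful dependence criterion should vanish only under independence, and it should also be large whenever the dependence is detectable. A natural benchmark for the second property is the maximal correlation $\rho^*$ (Rényi 1959), the largest correlation between arbitrary functions of the two variables. Practical criteria restrict these functions. The Hilbert-Schmidt Independence Criterion (HSIC) (Gretton et al. 2005) uses kernel features, and the binary expansion test (Zhang 2019) uses dyadic cells. Minimax optimal tests are known for $L^2$ separation under Sobolev smoothness (Berrett, Kontoyiannis, and Samworth 2021; Albert et al. 2022).

Ren et al. (2023) proposed MWMC, which uses a single pair of wavelets. They proved a type II error bound of order $1/n$ in terms of the value of MWMC itself, and reported good performance on uncorrelated variables with a small signal-to-noise ratio. This raises a question: *in that regime, how small can MWMC be compared with $\rho^*$?*

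Two lines of work are closest to this question. First, if all pairs of *events* have correlation at most $\tau$, then $\rho^*\le\tau(1+\log(1/\tau))$, and this is sharp (Peyre 2013; see also Bradley and Bryc 1985). That bound requires a search over all measurable sets. Second, divergences between Gaussian mixtures were compared by Jia, Polyanskiy, and Wu (2023) and by Jung and Gao (2026). The latter showed that total variation determines a Hellinger or $\chi^2$ distance $\epsilon$ up to a factor $\exp(\Theta(\log(1/\epsilon)/\log\log(1/\epsilon)))$, and no better.

In this work, we show that one variance-normalized pair of wavelets loses only the logarithm of this last factor. Our contributions are as follows:

- We determine the worst-case ratio of MWMC to $\rho^*$ up to absolute constants, for all signal amplitudes up to the noise level.
- We show that the MWMC permutation test is optimal up to polylogarithmic factors against each individual alternative.
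- We determine the minimax sample size for independence testing in this model.
- We show that the B-spline is an order-optimal mother wavelet, and we identify the necessary number of levels and size of the regularizer.

We first give the preliminaries and the bounds on MWMC. We then turn to permutation tests, the algorithm, and a comparison with other criteria. The proofs of the theorems are given in Appendix.

## Preliminaries

The letters $C,c$ denote positive absolute constants that may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when both directions hold.

### Hypothesis Testing

We test $\mathcal H_0:x\perp\!\!\!\perp y$ from $n$ i.i.d. observations of a pair of the following form.

**Definition 1. ($R$-noisy RV Pair).** *Let $0<R\le1$. A pair $(x,y)$ is $R$-noisy if*
$$x=s+\xi,\qquad y=t+\xi',$$
*where $(s,t)$ has an arbitrary law on $[-R,R]^2$, and $\xi,\xi'$ are standard Gaussian, independent of each other and of $(s,t)$.*

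Let $p$ be the joint density, $p_1,p_2$ its marginals, and $f=p-p_1\otimes p_2$. For a weight $w$, write $\|g\|_w=(\int g^2w)^{1/2}$. Put
$$\chi=\|f\|_{1/(p_1\otimes p_2)}.$$
The mutual information is at most $\chi^2$. By Cauchy–Schwarz,
$$|\mathrm{Cov}(u(x),v(y))|\le\chi\,\|u\|_{p_1}\|v\|_{p_2},\tag{1}$$
so $\rho^*\le\chi$. The $\chi^2$ divergence between $n$ samples from $p$ and from $p_1\otimes p_2$ is $(1+\chi^2)^n-1$. Hence even a test that knows $p$ needs $n\gtrsim\chi^{-2}$ samples.

### Wavelet Analysis

A *wavelet system* is generated by two nonzero, bounded, compactly supported functions $\phi,\psi$. Its members of level $0$ are $\phi(x-m)$, and its members of level $j\ge1$ are $\psi(2^{j-1}x-m)$, where $m\in\mathbb Z$. Unless stated otherwise, we use the B-spline system of Ren et al. (2023):
$$\phi(x)=\max(1-|x|,0),\qquad \psi(x)=\phi(2x+1)-\phi(2x-1).$$
This system is not orthogonal, which turns out to be useful.

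**Definition 2. (MWMC).** *For $l\le\infty$ and $\kappa\ge0$,*
$$\rho_{l,\kappa}=\sup_{u,v}\frac{|\mathrm{Cov}(u(x),v(y))|}{\sqrt{\mathrm{Var}\,u(x)+\kappa}\,\sqrt{\mathrm{Var}\,v(y)+\kappa}},$$
*where $u,v$ range over the members of level at most $l$.*

Clearly $\rho_{l,\kappa}\le\rho_{\infty,0}\le\rho^*$. We apply the wavelets in units of the noise, without rescaling the data to $[-1,1]$.

## MWMC under Gaussian Noise

### Lower Bound on MWMC

**Definition 3. (Effective Order).** *For $\epsilon>0$, let $d(R,\epsilon)$ be the least integer $d\ge1$ with $(R/\sqrt d)^d\le\epsilon$.*

This quantity is non-increasing in $\epsilon$. Solving the inequality gives, for $\epsilon\le1$,
$$d(R,\epsilon)\asymp1+\frac{\log(1/\epsilon)}{\log\big(e+R^{-2}\log(1/\epsilon)\big)}.\tag{2}$$
The same order governs approximation by finite Gaussian mixtures (Ma, Wu, and Yang 2024).

**Theorem 1. (Lower Bound on MWMC).** *There are absolute constants $C_0,c_0>0$ with the following property. Let $(x,y)$ be a dependent $R$-noisy pair and $d=d(R,\chi)$. If $l\ge C_0\log(2d)$ and $\kappa\le e^{-C_0d}$, then*
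$$\rho_{l,\kappa}\ge c_0\,\chi/d.\tag{3}$$

Since $\rho^*\le\chi$, the theorem also holds with $\rho^*$ in place of $\chi$ throughout. The proof has two steps. We first show that $O(d^2)$ products of hat functions carry a constant fraction of $\chi^2$. We then express each hat through B-spline wavelets at bounded cost, even far in the tails of the distribution.

### Sharpness

**Theorem 2. (Upper Bound for Every Wavelet).** *There is an absolute constant $c_1>0$ with the following property. For every wavelet system there is $C'$ such that, whenever $0<\epsilon\le c_1R^2$, some $R$-noisy pair satisfies*
$$\rho^*=\chi=\epsilon,\qquad\rho_{\infty,0}\le C'\epsilon/d(R,\epsilon).$$

Every $R$-noisy pair has $\chi\lesssim R^2$ (see Appendix), so this is the full range of $\epsilon$ up to a constant. Together, the two theorems answer our question.

**Corollary 1. (Worst-case Loss).** *For the B-spline system and $0<\epsilon\le c_1R^2$,*
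$$\inf\Big\{\frac{\rho_{\infty,0}}{\rho^*}:\ (x,y)\text{ is }R\text{-noisy},\ \rho^*=\epsilon\Big\}\asymp\frac1{d(R,\epsilon)}.$$

For a fixed signal, the loss stays bounded as the signal-to-noise ratio vanishes.

**Corollary 2. (Small Signal-to-noise Ratio).** *Let $(s_0,t_0)$ be a dependent pair in $[-1,1]^2$, and let $k$ be the least value of $a+b$ with $\mathrm{Cov}(s_0^a,t_0^b)\ne0$. For $(s,t)=R(s_0,t_0)$ and all sufficiently small $R$, we have $\rho_{\infty,0}\ge c_0\chi/(k+1)$.*

*Proof.* The Hermite polynomials satisfy $\mathrm{Cov}(\mathrm{He}_a(x),\mathrm{He}_b(y))=\mathrm{Cov}(s^a,t^b)$. By (1), $\chi/R^k$ is bounded away from zero. Thus $d(R,\chi)\le k+1$ for small $R$, and Theorem 1 applies. ∎

## Permutation Tests for MWMC

**Procedure:** As in Ren et al. (2023), let $\widehat\rho_{l,\kappa}$ be MWMC computed with unbiased sample covariances and variances. Recompute it after $B$ independent uniform permutations of the $x$-sample. The $p$-value is the fraction of the $B+1$ values that are at least the observed one. Reject $\mathcal H_0$ if it is at most $\alpha\in(0,1)$.

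**Type I error:** By exchangeability, it is at most $\alpha$ for every independent pair.

### Bound on Type II Error

**Theorem 3. (Bound on Type II Error).** *Let $n\ge C$, $l=\lceil C_0\log\log n\rceil$, $\kappa=n^{-1/4}$ and $B\ge1/\alpha-1$. For every dependent $R$-noisy pair, with $d=d(R,\chi)$,*
$$P(\text{Type II error})\le\frac4n+B(\log n)^C\exp\Big(-c\,\frac{\min(n\chi^2,\sqrt n)}{d^2}\Big).$$

For fixed $B$ and small $\chi$, a sample of size $O(\chi^{-2}d^2\log\log(1/\chi))$ therefore suffices. This is within a polylogarithmic factor of the size needed by a test that knows $p$. The tuning uses neither $R$ nor $\chi$.

### Minimax Sample Size

Part of this factor is unavoidable. Let $n^*(R,\epsilon)$ be the least sample size at which some test distinguishes independent $R$-noisy pairs from $R$-noisy pairs with $\rho^*\ge\epsilon$, with both errors at most $0.05$.

**Theorem 4. (Minimax Sample Size).** *For $0<\epsilon\le c_1R^2$,*
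$$n^*(R,\epsilon)\asymp d(R,\epsilon)/\epsilon^2.$$
*The same holds for the alternative $\chi\ge\epsilon$.*

The upper bound is attained by a test that sums squared normalized covariances of hat functions.

## Algorithm

The test of Theorem 3 is the Wavelet Independence Test of Ren et al. (2023) with a different normalization and tuning:

1. Divide each variable by the standard deviation of its noise.
2. Set $l=\lceil C_0\log\log n\rceil$ and $\kappa=n^{-1/4}$.
3. Compute $\widehat\rho_{l,\kappa}$ on the observed and permuted samples, using all wavelets that are nonzero at some observation.
4. Reject if the $p$-value is at most $\alpha$.

**Computational Complexity:** Each observation meets $O(l)$ wavelets per variable. With probability at least $1-4/n$, only polylogarithmically many wavelets meet the sample. The running time is then $O(Bn(\log\log n)^2)$.

## Performance Evaluation

We evaluate the design choices in MWMC by their worst-case population values.

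**Theorem 5. (Sensitivity).** *Let $0<\epsilon\le c_1R^2$ and $d=d(R,\epsilon)$. Each of the following holds for some $R$-noisy pair with $\rho^*=\chi=\epsilon$.*

*(i) $\rho_{l,0}\lesssim\epsilon e^{-cd}$ whenever $2^l\le c\sqrt d$.*

*(ii) $\int|f|\lesssim\epsilon e^{-cd}$. Consequently $\rho_{\infty,\kappa}\lesssim\epsilon e^{-cd}/\kappa$, and $\sqrt{\mathrm{HSIC}}\lesssim\epsilon e^{-cd}$ simultaneously for all kernels bounded by $1$.*

*(iii) Fix $\delta>0$ and a wavelet system whose members are orthogonal in $L^2(\mathbb R)$, with $\int\psi=0$ and $\psi\in C^k$ for an integer $k\ge1$. For this system, $\rho_{\infty,0}\le C'\epsilon\,d^{-k+\delta}$, where $C'$ depends only on the system, $k$ and $\delta$.*

**Parameter Selection:** By (i) and (ii), the requirements $l\gtrsim\log d$ and $\log(1/\kappa)\gtrsim d$ in Theorem 1 are necessary as $d\to\infty$. In particular, the number of levels needed grows only like $\log\log(1/\epsilon)$.

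**Comparison with Kernels:** Part (ii) adapts the monomial example of Jung and Gao (2026) to independence. Its dependence lies in the tails, where no choice of bandwidth makes HSIC large. MWMC recovers it by dividing by the small variances of the wavelets located there.

**Choice of Wavelet:** By Theorems 1 and 2, the B-spline system is order-optimal. By (iii), every Daubechies wavelet of class $C^2$ (Daubechies 1992) has a strictly worse order. An orthogonal system can see a bump in the tail through just one coarse wavelet. The variance of that wavelet comes from the inner end of its support, while the information lies at the outer end.

## Conclusion

For bounded signals in Gaussian noise, we determined the worst-case fraction of the maximal correlation retained by MWMC, and the minimax sample size for testing independence. The results assume a known noise scale and signal amplitude at most that scale. We have not determined whether the gap between Theorems 3 and 4 is necessary for the MWMC test. Large amplitudes and non-Gaussian noise also remain open.

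## Appendix

### Weighted Polynomials

Let $\gamma$ be the standard Gaussian density, and let $q$ be the density of $s+\xi$ for any $|s|\le R$. Since $q/\gamma=\mathbf Ee^{sx-s^2/2}$,
$$e^{-|x|-1/2}\le q/\gamma\le e^{|x|},\qquad(\log q)'=-x+\zeta(x),\quad|\zeta|\le1.\tag{4}$$

Gaussian hypercontractivity states that $\|P\|_{L^4(\gamma)}\le3^{r/2}\|P\|_\gamma$ for polynomials of degree at most $r$ (Janson 1997, Chap. 5). With (4) and Cauchy–Schwarz, it gives
$$\|P\|_q+\|\gamma P\|_{1/q}\lesssim3^{r/2}\|P\|_\gamma.\tag{5}$$

Put $\gamma_a=\gamma\,\mathrm{He}_a/a!$, so that $\gamma(x-s)=\sum_as^a\gamma_a(x)$. By (5), $\|\gamma_a\|_{1/q}\lesssim(3^a/a!)^{1/2}$. Hence, for $r\ge1$,
$$\sum_{a>r}R^a\|\gamma_a\|_{1/q}\le(C_1R/\sqrt r)^r.\tag{6}$$
Moreover,
$$f=\sum_{a,b\ge1}\mathrm{Cov}(s^a,t^b)\,\gamma_a\otimes\gamma_b,\qquad|\mathrm{Cov}(s^a,t^b)|\le R^{a+b}.\tag{7}$$
In particular, $\chi\lesssim R^2$.

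Like Jung and Gao (2026), we truncate this expansion and apply polynomial inequalities. Such inequalities are classical for Freud weights (Lubinsky 2007). We need them uniformly over the mixture $q$. Let $\mathcal P_r=\{\gamma P:\deg P\le r\}$.

**Lemma 1.** *For $r\ge1$ and $g\in\mathcal P_r$ with $\|g\|_{1/q}=1$,*
$$\|xg\|_{1/q}+\|g'\|_{1/q}\lesssim\sqrt r,\qquad\sup g^2/q\lesssim\sqrt r,\qquad\|g\mathbf 1_{|x|>C_2\sqrt r}\|_{1/q}\le e^{-r}.$$

*Proof.* Let $\pi_i$ be the orthonormal polynomials of $W=\gamma^2/q$, with recurrence $x\pi_i=\lambda_{i+1}\pi_{i+1}+\nu_i\pi_i+\lambda_i\pi_{i-1}$ and $\lambda_i>0$. Since $-(\log W)'=x+\zeta$, integration by parts gives
$$\langle\pi_i',\pi_j\rangle_W+\langle\pi_i,\pi_j'\rangle_W=\langle(x+\zeta)\pi_i,\pi_j\rangle_W.$$
Taking $j=i$ gives $|\nu_i|\le1$. Taking $j=i-1$ gives $i/\lambda_i\ge\lambda_i-1$, so $\lambda_i\le\sqrt i+1$. This bounds $\|xg\|_{1/q}$.

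For $j<i$, the identity reads $\langle\pi_i',\pi_j\rangle_W=\lambda_i\mathbf 1_{j=i-1}+\langle\zeta\pi_i,\pi_j\rangle_W$. For $j\ge i$, we have $\langle\pi_i',\pi_j\rangle_W=0$. By Bessel's inequality, the triangular matrix $(\langle\zeta\pi_i,\pi_j\rangle_W)_{j<i\le r}$ has Frobenius norm at most $\sqrt r$. Thus $\|P'\|_W\lesssim\sqrt r\|P\|_W$, which bounds $g'=\gamma(P'-xP)$.

The second claim follows by integrating $(g^2/q)'=(2gg'+(x-\zeta)g^2)/q$. Iterating the first claim gives $\|x^rg\|_{1/q}\le(C\sqrt r)^r$, which implies the third. ∎

### Proof of Theorem 1

Write $\phi_{j,k}(x)=\phi(2^jx-k)$.

**Lemma 2. (Sampling by Hats).** *Let $d\ge d(R,\chi)$ be an integer. There are $T$ and an integer $J$, depending only on $d$, with $1+T\le2^J\lesssim\sqrt d$, such that*
$$\chi^2\lesssim\Sigma:=\sum_{|k|,|k'|\le2^JT}\frac{\mathrm{Cov}(\phi_{J,k}(x),\phi_{J,k'}(y))^2}{(a_ka'_{k'})^2}.$$
*Here $a_k^2=2^{-J}p_1(2^{-J}k)$ and $a_k'^2=2^{-J}p_2(2^{-J}k)$. The sum has $O(d^2)$ terms.*

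*Proof.* Norms without a subscript have weight $1/(p_1\otimes p_2)$. Let $K\ge4C_1^2$ be an integer and $r=Kd$. Let $g$ be the part of (7) with $a,b\le r$. By (6) and Definition 3,
$$\|f-g\|\lesssim(C_1/\sqrt K)^{Kd}(R/\sqrt d)^{Kd}\le2^{-K}\chi.$$

Suppose $h=2^{-J}\le1/(1+T)$. The support $S$ of $\Phi=\phi_{J,k}\otimes\phi_{J,k'}$ is a square of side $2h$. Also $\int\Phi=h^2$ and $\|\Phi\|_{L^2}\le h$. The Poincaré inequality on $S$ therefore gives
$$\|g\|_{L^2(S)}\lesssim h^{-1}\Big|\int f\Phi\Big|+\|f-g\|_{L^2(S)}+h\|\nabla g\|_{L^2(S)}.$$

These squares cover $[-T,T]^2$ with bounded overlap. By (4), $p_1\otimes p_2$ varies by a bounded factor on each. Square the inequality, divide by the value of $p_1\otimes p_2$ at the center of $S$, and sum. Lemma 1, applied in each variable, bounds both $\nabla g$ and the part of $g$ outside $[-T,T]^2$. We obtain
$$\|g\|\le C\big(\Sigma^{1/2}+\|f-g\|\big)+C(h+1/T)\sqrt r\,\|g\|,$$
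with $C$ independent of $K,T,J$.

Take $T=4C\sqrt r$ and the least $J$ with $2^J\ge1+T$. The last term is then at most $\|g\|/2$. Hence $\chi\lesssim\Sigma^{1/2}+2^{-K}\chi$, and a large absolute $K$ finishes the proof. ∎

Put $\Delta_{j,k}=\phi_{j,k}-\phi_{j,k+1}$ and $\theta=(2+3\sqrt2)/7<1$. If $u$ is a hat, a difference $\Delta$, or a wavelet of level $j$, let $I(u)$ be the convex hull of its support and define
$$\omega(u)=\Big(2^{-j}\max_{I(u)}q\Big)^{1/2}.$$
Then $\|u\|_q\le2\omega(u)$. The *cost* of an expansion $\sum c_uu$ is $\sum|c_u|\omega(u)$.

**Lemma 3. (Reproduction of Hats).** *Let $z=2^{-J}k$ satisfy $1+|z|\le2^J$, and put $a^2=2^{-J}q(z)$. For each integer $N\ge1$, there is a finite wavelet expansion $U$ of cost $O(a)$ with*
$$\|\phi_{J,k}-U\|_q\lesssim\theta^Na.$$
*Its wavelets have level at most $J+3N$ and are supported within distance $N+2$ of $z$.*

*Proof.* **Step 1: a contracting identity.** Define $E_j=\phi_{j,0}-\phi_{j,2^j}$ and, for $j\ge1$,
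$$O_j=\tfrac12(\phi_{j,-1}+\phi_{j,1}-\phi_{j,2^j-1}-\phi_{j,2^j+1}),$$
$$F_j=E_j-O_j=\tfrac12(-\Delta_{j,-1}+\Delta_{j,0}+\Delta_{j,2^j-1}-\Delta_{j,2^j}).$$
The wavelets of level $j$ are $\phi_{j,2m-1}-\phi_{j,2m+1}$, so $O_j$ is a telescoping combination of them.

The refinement equation
$$\phi_{j-1,k}=\phi_{j,2k}+\tfrac12(\phi_{j,2k-1}+\phi_{j,2k+1})$$
gives $E_{j-1}=E_j+O_j=2E_j-F_j$. Iterate both forms three times and eliminate $E_3$:
$$7\Delta_{0,0}=8(O_1+O_2+O_3)+F_1+2F_2+4F_3.\tag{8}$$
All wavelets and differences on the right are supported in $I(\Delta_{0,0})=[-1,2]$.

Substituting $2^jx-k$ for $x$ in (8) writes any $\Delta=\Delta_{j,k}$ as a sum of two expansions. One consists of wavelets and has cost $O(\omega(\Delta))$. The other consists of differences and has cost at most
$$\tfrac17\big(2^{1/2}+2+2^{3/2}\big)\,\omega(\Delta)=\theta\,\omega(\Delta).$$
Apply this $N$ times, each time to the remaining differences. Then $\Delta$ equals a wavelet expansion of cost $O(\omega(\Delta))$ plus a remainder of norm at most $2\theta^N\omega(\Delta)$. The supports stay in $I(\Delta)$, and the levels increase by at most $3N$.

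**Step 2: from hats to differences.** By symmetry, assume $z\ge0$. Let $i\le J$ be the least integer with $2^i\ge1+z$. Put $k_j=\lfloor2^jz\rfloor$ and $H_j=2^j\phi_{j,k_j}$. Then
$$\phi_{J,k}=2^{-J}\sum_{j=i+1}^J(H_j-H_{j-1})+2^{i-J}\sum_{m=0}^{N2^i-1}\Delta_{i,k_i+m}+2^{i-J}\phi_{i,k_i+N2^i}.\tag{9}$$

By the refinement equation, $H_j-H_{j-1}$ is a combination of two differences of level $j$, with coefficients of size at most $2^j$. They lie within distance $2^{1-i}$ of $z$, where $q\lesssim q(z)$ by (4). So the first term of (9) has cost $\lesssim\sum_{j\le J}2^{j/2-J}\sqrt{q(z)}\lesssim a$.

For $w\ge0$, (4) gives
$$q(z+w)\le q(z)e^{-(z-1)w-w^2/2}\le e^2q(z)e^{-(1+z)w}.$$
Since $2^i<2(1+z)$, both $\Delta_{i,k_i+m}$ and $\phi_{i,k_i+m}$ have $\omega\lesssim2^{-i/2}\sqrt{q(z)}\,e^{-m/4}$. Thus the second term of (9) has cost $O(a)$, and the third has norm $\lesssim ae^{-N/4}\le a\theta^N$. Applying Step 1 to every difference proves the lemma. ∎

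*Proof of Theorem 1.* Apply Lemma 3 to each hat in Lemma 2, with $q=p_1$ or $p_2$. Suppose that all wavelets used have level at most $l$ and satisfy $\kappa\le\omega(u)^2$. Then $\mathrm{Var}\,u+\kappa\le5\omega(u)^2$. Use Definition 2 for the wavelet expansions and (1) for the remainders:
$$|\mathrm{Cov}(\phi_{J,k}(x),\phi_{J,k'}(y))|\lesssim(\rho_{l,\kappa}+\theta^N\chi)\,a_ka'_{k'}.$$
Lemma 2 now gives $\chi\le Cd(\rho_{l,\kappa}+\theta^N\chi)$, with $C$ independent of $N$. The least $N\ge1$ with $Cd\theta^N\le1/2$ yields (3).

For this $N$, the levels are at most $J+3N\lesssim\log(2d)$, and the supports lie in $|x|\le T+N+2\lesssim\sqrt d$. By (4), $\omega(u)^2\ge e^{-Cd}$. Both suppositions therefore hold when $C_0$ is large. ∎

### Construction of Alternatives

Let $\mu$ be uniform on $[-R,R]$, let $q=\mu*\gamma$, and write $\|\cdot\|=\|\cdot\|_{1/q}$. The space $\mathcal V_r=\{g\in\mathcal P_r:\int g=0\}$ has dimension $r$. The next lemma realizes all its directions. Related Hermite constructions appear in Kim (2014) and Jung and Gao (2026).

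**Lemma 4. (Realization).** *Let $0<\epsilon\le c_1R^2$. There is an integer $r\asymp d(R,\epsilon)$ with the following property. For every unit vector $g\in\mathcal V_r$, there is $\tilde g$ with $\|\tilde g\|=1$, $\int\tilde g=0$ and $\|\tilde g-g\|\le4^{-r}$, such that*
$$q\otimes q+\epsilon\,\tilde g\otimes\tilde g$$
*is the density of an $R$-noisy pair. This pair has $\rho^*=\chi=\epsilon$.*

*Proof.* For now let $r\ge1$ be arbitrary. Write $g=\gamma P=\sum_am_a\gamma_a$, where $m_a=0$ unless $1\le a\le r$. By (5),
$$\|P\|_\gamma^2=\int gP\le\|P\|_q\lesssim3^{r/2}\|P\|_\gamma.$$
Since $\|P\|_\gamma^2=\sum m_a^2/a!$, it follows that $|m_a|R^{-a}\le(C\sqrt r/R)^r$.

Let $L_i$ be the orthonormal Legendre polynomials of $\mu$. On $[-R,R]$ we have $|L_i|\le\sqrt{2i+1}$. By their recurrence, the absolute values of their coefficients in the variable $s/R$ sum to at most $3^i\sqrt{2i+1}$.

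Let $M=Kr$ for an integer $K\ge1$. Define a linear functional by $\Lambda(s^a)=m_a$, and put $w=\sum_{i\le M}\Lambda(L_i)L_i$. Then, with $C$ independent of $K$,
$$\int s^aw\,d\mu=m_a\quad(a\le M),\qquad\sup_{[-R,R]}|w|\le C^M(\sqrt r/R)^r.$$
By (6), the function $\bar g=(w\mu)*\gamma$ satisfies
$$\|\bar g-g\|\le C^M(\sqrt r/R)^r(C_1R/\sqrt M)^M\le(CC_1/\sqrt K)^M\le10^{-r}$$
for a large absolute $K$. Set $\tilde g=\bar g/\|\bar g\|$, so that $\|\tilde g-g\|\le2\cdot10^{-r}\le4^{-r}$.

With $K$ fixed, $\sup|w|/\|\bar g\|\le(C_3\sqrt r/R)^r$ for an absolute integer $C_3\ge2$. Put $c_1=C_3^{-2}$, and take the largest $r$ with $\epsilon\le(R/(C_3\sqrt r))^{2r}$. Definition 3 gives $r\le d(R,\epsilon)\le C_3^2(r+1)$.

The function $1+\epsilon\,w\otimes w/\|\bar g\|^2$ is then a probability density with respect to $\mu\otimes\mu$. We take it as the law of $(s,t)$. Clearly $\chi=\epsilon$, and the functions $u=v=\tilde g/q$ have correlation $\epsilon$. ∎

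In any wavelet system, the supports have bounded length, so their $q$-probabilities are bounded away from $1$. By Cauchy–Schwarz, $\mathrm{Var}\,u\ge c'\|u\|_q^2$, with $c'>0$ depending only on the system. The pair in Lemma 4 therefore satisfies
$$\rho_{l,0}\le C'\epsilon\,\big(\beta_l(g)+4^{-r}\big)^2,\qquad\beta_l(g):=\sup_{\mathrm{level}(u)\le l}\frac{|\int gu|}{\|u\|_q}.\tag{10}$$

### Proof of Theorem 2

We use the Gaussian measure argument of Gluskin (1989). Constants may depend on the system. Let $g_1,\dots,g_r$ be an orthonormal basis of $\mathcal V_r$, and put $Q=\sum_ig_i^2/q$. Then $Q(x)$ is the maximum of $g(x)^2/q(x)$ over unit vectors $g\in\mathcal V_r$. By Lemma 1,
$$\int Q=r,\qquad\sup Q\lesssim\sqrt r,\qquad\int_{|x|>C_2\sqrt r}Q\le1.$$

For each wavelet $u$, let $b_u=(\int g_iu)_{i\le r}/\|u\|_q\in\mathbb R^r$. Bessel's inequality and Cauchy–Schwarz give $|b_u|^2\le\min(1,\int_{I(u)}Q)$.

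At level $j$, the intervals $I(u)$ have length $O(2^{-j})$ and bounded overlap. Thus $|b_u|^2\lesssim2^{-j}\sqrt r$ and $\sum|b_u|^2\lesssim r$ at that level. Also, only $O(2^j\sqrt r)$ of these intervals meet $[-C_2\sqrt r,C_2\sqrt r]$, and the others contribute $O(1)$ to $\sum|b_u|^2$. Hence
$$\sum_u|b_u|^4\lesssim\sum_{j\ge0}\min\big(2^j\sqrt r,\ 2^{-j}r^{3/2}\big)\lesssim r.$$

Šidák's inequality states that $P(|X_i|\le M\text{ for all }i)\ge\prod_iP(|X_i|\le M)$ for centered jointly Gaussian variables (Šidák 1967). It extends to countable families by taking limits. For $Z$ standard Gaussian in $\mathbb R^r$ and a large constant $M$, it gives
$$P\big(|\langle Z,b_u\rangle|\le M\text{ for all }u\big)\ge\prod_u\big(1-3|b_u|^4/M^4\big)\ge e^{-r/10}.$$

The Chernoff bound gives $P(|Z|^2\le r/4)\le e^{-3r/10}$. So some $z$ with $|z|\ge\sqrt r/2$ satisfies all these constraints. The unit vector $g=\sum z_ig_i/|z|$ has $\beta_\infty(g)\le2M/\sqrt r$, and (10) completes the proof. ∎

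### Proof of Theorem 3

The bound is trivial if $n\chi^2\le1$. Otherwise (2) gives $d\lesssim\log n/\log\log n$, so Theorem 1 applies for $n\ge C$. Choose wavelets $u,v$ such that
$$U=\frac{u(x)-\mathbf Eu}{\sqrt{\mathrm{Var}\,u+\kappa}},\qquad V=\frac{v(y)-\mathbf Ev}{\sqrt{\mathrm{Var}\,v+\kappa}}$$
satisfy $\rho_0:=|\mathbf EUV|\ge c_0\chi/(2d)$. Put $\tau=c\min(\chi,\kappa)/d$, with $c$ small enough that $\tau\le\min(\rho_0/16,\kappa)$.

**Observed statistic.** We have $|U|\le2\kappa^{-1/2}$, $\mathbf EU^2\le1$ and $\mathbf EU^4\le4/\kappa$, and likewise for $V$. By (1), $\mathbf EU^2V^2\le1+4\chi/\kappa$. Bernstein's inequality shows that, outside an event of probability $Ce^{-cn\tau^2}$, the sample means satisfy
$$|\overline{UV}-\mathbf EUV|\le\frac{c_0\chi}{4d},\qquad|\overline U|,|\overline V|\le\tau,\qquad\overline{U^2},\overline{V^2}\le\frac32.$$
The sample covariance of $U,V$ is then at least $\rho_0/4$ in absolute value. Each regularized sample variance is at most three times its population value. Hence $\widehat\rho_{l,\kappa}\ge\rho_0/12>\tau$.

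**Permuted statistics.** With probability at least $1-4/n$, all observed coordinates have absolute value at most $1+2\sqrt{\log n}$. Condition on such a sample. At most $(\log n)^C$ pairs of wavelets are nonzero on it.

For each pair, the permuted correlation is $\sum_iA_{\sigma(i)}A_i'$. The vectors $A,A'$ are centered, have Euclidean norm at most $1$, and have entries of size at most $2/\sqrt{(n-1)\kappa}$.

We use the Bernstein inequality for permuted sums (Bercu, Delyon, and Rio 2015, Chap. 4; Albert 2019). For a uniform permutation $\sigma$ and $S=\sum_ia_{i\sigma(i)}$, it states that
$$P(|S-\mathbf ES|\ge\tau)\le C\exp\Big(-\frac{c\tau^2}{n^{-1}\sum_{i,j}a_{ij}^2+\tau\max_{i,j}|a_{ij}|}\Big).$$
In our case $\mathbf ES=0$, and the denominator is $O(1/n)$ because $\tau\le\kappa$. By a union bound, all $B$ permuted statistics are below $\tau$ except with probability $B(\log n)^Ce^{-cn\tau^2}$.

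When the conclusions of both parts hold, the $p$-value is $1/(B+1)\le\alpha$. ∎

### Proof of Theorem 4

**Lower bound.** Apply Lemma 4 to $g=r^{-1/2}\sum_i\pm g_i$, with independent uniform signs. Let $h$ be an independent copy of $g$. Then $\langle\tilde g,\tilde h\rangle^2\le2\langle g,h\rangle^2+1/r$, and $\langle g,h\rangle$ is an average of $r$ independent signs.

Under the null $q\otimes q$, the likelihood ratio of the mixture of $n$-sample laws has second moment
$$\mathbf E\big(1+\epsilon^2\langle\tilde g,\tilde h\rangle^2\big)^n\le e^{n\epsilon^2/r}(1-4n\epsilon^2/r)^{-1/2}\le2$$
whenever $n\epsilon^2\le r/8$. The two error probabilities of any test then sum to at least $1/2$.

**Upper bound.** It suffices to treat the alternative $\chi\ge\epsilon$. Let $d=d(R,\epsilon)$, and take the hats of Lemma 2. By (2) and (4), $a_k^{-2},a_k'^{-2}\le e^{Cd}\lesssim1/\epsilon$. Use $5n$ observations, where $n=\lceil Kd/\epsilon^2\rceil$.

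From the first $n$, compute the sample means $\hat a_k^2$ of $\phi_{J,k}(x)$ and $\hat a_k'^2$ of $\phi_{J,k}(y)$. By Chebyshev's inequality and a union bound, all are within constant factors of $a_k^2$ and $a_k'^2$ with probability $1-O(1/K)$. Condition on such a first sample.

Define the vectors $X=(\phi_{J,k}(x)/\hat a_k)_k$ and $Y=(\phi_{J,k}(y)/\hat a'_k)_k$. From two independent observations form
$$Z=\tfrac12(X-X')(Y-Y')^{\top},\qquad\Theta=\mathbf EZ.$$
Under $\mathcal H_0$, $\Theta=0$. Under the alternative, Lemma 2 gives $\|\Theta\|_F\ge c_2\chi$ for an absolute $c_2>0$.

At most two hats are nonzero at any point. Hence $\mathbf EXX^\top$ and $\mathbf EYY^\top$ have bounded operator norm, and $|X|^2,|Y|^2\lesssim1/\epsilon$. For a matrix $A$ with $\|A\|_F=1$, the variable $X^\top AY$ thus has second moment $O(1)$ and fourth moment $O(\epsilon^{-2})$ under $p_1\otimes p_2$. By Cauchy–Schwarz, its second moment under $p$ is $O(b)$, where $b=1+\chi/\epsilon$. The covariance operator of $Z$ therefore has norm $O(b)$, on a space of dimension $O(d^2)$.

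Let $\bar Z_1,\bar Z_2$ be independent averages of $n$ copies of $Z$, and put $S=\langle\bar Z_1,\bar Z_2\rangle_F$. Then
$$\mathbf ES=\|\Theta\|_F^2,\qquad\mathrm{Var}\,S\lesssim b\|\Theta\|_F^2/n+d^2b^2/n^2.$$
Under $\mathcal H_0$, the variance is $O(\epsilon^4/K^2)$. Under the alternative, $db/n\lesssim\chi^2/K$, so the variance is $O(\|\Theta\|_F^4/K)$. Reject when $S>c_2^2\epsilon^2/2$. By Chebyshev's inequality both errors are $O(1/K)$, and we take $K$ large. ∎

### Proof of Theorem 5

**(i)** Take the largest $l$ with $2^l\le c\sqrt d$; if there is none, the claim is vacuous. Only $O(2^l\sqrt r)$ wavelets of level at most $l$ meet $[-C_2\sqrt r,C_2\sqrt r]$. For small $c$ this number is less than $r$, so some unit vector $g\in\mathcal V_r$ has $\int gu=0$ for all of them. By Lemma 1, $\beta_l(g)\le e^{-r}$. Now apply (10).

**(ii)** Let $m$ be the largest odd integer not exceeding $r$, and take the unit vector $g\propto x^m\gamma$. By (4) and $|x|\le1+x^2/4$,
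$$\|x^m\gamma\|^2\gtrsim(2/3)^m\,\mathbf E\xi^{2m}.$$
Stirling's formula gives $(\mathbf E|\xi|^m)^2\lesssim2^{-m}\mathbf E\xi^{2m}$. Hence $(\int|g|)^2\lesssim(3/4)^r$. Since $\int|\tilde g-g|\le\|\tilde g-g\|$, we obtain $\int|f|\lesssim\epsilon(3/4)^r$.

The B-spline wavelets are bounded by $1$, so $\rho_{\infty,\kappa}\le\kappa^{-1}\int|f|$. Finally, $\sqrt{\mathrm{HSIC}}$ is the norm of the integral against $f$ of a feature map of norm at most $1$. It is therefore at most $\int|f|$.

**(iii)** Assume $\delta<1$, and let constants depend on the system, $k$ and $\delta$. Let $[z_-,z_+]$ be the convex hull of the support of $\psi$. Put $D=z_+-z_-$ and $\eta=\min(1,D/6,\delta D/(4k))$.

If $d$ is bounded, any pair from Lemma 4 works. We may therefore assume that $d$ is large, which forces $\epsilon\le c_1(\eta R)^2$. Apply Lemma 4 with amplitude $\eta R$. By (2), we still have $r\asymp d$. The symmetry of $\mu$ gives $e^{-1/2}\le q/\gamma\le e^{\eta|x|}$.

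Let $T=\lceil2kD^{-1}\log r\rceil$, and consider the member $u_0=\psi(\cdot-T)$. Restricting integrals to the first or last $\eta$ units of its support gives
$$\|u_0\|_q\gtrsim e^{-T^2/4-(z_-+\eta)T/2},\qquad\|u_0\|_{1/q}\gtrsim e^{T^2/4+(z_+-2\eta)T/2}.$$
Also $\|u_0^{(k)}\|_{1/\gamma}\lesssim e^{T^2/4+z_+T/2}$.

Put $g_0=u_0/\|u_0\|_{1/q}$. By orthogonality, only $u_0$ contributes to $\beta_\infty(g_0)$, so
$$\beta_\infty(g_0)\lesssim e^{-(D-3\eta)T/2}\le r^{-k/2}.$$

The functions $e_a=\sqrt{a!}\,\gamma_a$ form an orthonormal basis for the weight $1/\gamma$. Integration by parts gives
$$|\langle g_0^{(k)},e_{a+k}\rangle_{1/\gamma}|=\sqrt{(a+k)!/a!}\;|\langle g_0,e_a\rangle_{1/\gamma}|.$$
The projection $\Pi g_0$ onto $\mathcal P_r$ for this weight lies in $\mathcal V_r$, because $\int g_0=0$. By Bessel's inequality,
$$\|g_0-\Pi g_0\|_{1/q}\lesssim r^{-k/2}\|g_0^{(k)}\|_{1/\gamma}\lesssim r^{-k/2}e^{\eta T}\lesssim r^{-(k-\delta)/2}.$$
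For large $r$, the unit vector $g=\Pi g_0/\|\Pi g_0\|_{1/q}$ thus has $\beta_\infty(g)\lesssim r^{-(k-\delta)/2}$. Inequality (10) completes the proof. ∎
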